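# Answering Path Queries on Path Views with Binding Patterns Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A path view with a binding pattern takes an input value, follows a sequence of relations and inverse relations, and returns some of the values that it meets. Romero, Preda, Amarilli and Suchanek studied how to answer atomic queries with such views. We ask when a path query can be answered with them, by a plan of any kind. We show that this is undecidable, on finite and on unrestricted databases. This holds without integrity constraints, for one fixed query of seven atoms, and for views that return only the end of their path. The same construction shows that, without binding patterns, determinacy of this query is undecidable for path views with two free variables, one of which may lie inside the path. For views that return only the end of their path, removing either the binding patterns or the inverses puts the problem in PTIME.

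## 1 Introduction

A view with a binding pattern [13] is a query that can be run only after a value has been supplied for its input. Web services are the standard example. Romero et al. [15] model them as *path functions*, whose body is a sequence of relations and inverse relations. They give a polynomial-time test for whether an atomic query has an equivalent conjunctive plan over such functions.

A user who asks a longer query wants to know whether the service can deliver its exact answer, whatever the plan looks like. A provider who wants to keep that answer private needs to know the same thing. Conjunctive plans do not settle this question. For example, take the relations *onAlbum*, *releasedBy* and *basedIn*, and ask for the countries of the labels that released a song $a$. Suppose that there are three functions:

- *getLabel* follows *onAlbum* and then *releasedBy*;
- *getCatalogue* follows *releasedBy* backwards;
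- *getCountry* follows *releasedBy* and then *basedIn*.

Composing the three returns too much, because an unrelated album in a catalogue may have a second label. Yet the exact answer is
$$\bigcup_{l\in \mathit{getLabel}(a)}\ \ \bigcap_{z\in \mathit{getCatalogue}(l)} \mathit{getCountry}(z).$$
The intersection contains the countries of $l$. It contains only answers, because one of the albums $z$ carries the song.

Without binding patterns, the question of whether views suffice to answer a query is called *determinacy*. It is undecidable for general conjunctive queries [7, 8], but views that are plain chains form one of its best-known decidable cases [1, 12]. One could therefore expect path functions to remain decidable beyond atomic queries.

We show that they do not. No algorithm decides whether the fixed query
$$q^*(x)\leftarrow r_1(a,x_1),\ r_2(x_1,x_2),\ \dots,\ r_7(x_6,x)$$
can be answered from a given set of path functions, even if each function returns only the end of its path. If the single output may lie inside the path, we can also drop the binding patterns. Thus conjunctive query determinacy is undecidable already for binary path-shaped views, a fixed schema and a fixed query. One reduction gives both results, for finite and for unrestricted databases.

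Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 states the results, and Section 5 describes the reduction. The detailed proofs are in the appendix.

## 2 Related Work

**Equivalent Rewritings.** Rewriting with binding patterns goes back to [13], and has been studied under constraints in [3, 4]. Our notion of answerability is the *access determinacy* of Benedikt et al. [3]. Path functions with atomic queries are treated in [15] under unary inclusion dependencies, and in [16] without constraints. For monotone rewritings over conjunctive views, undecidability is known in the presence of existential rules [2]. We use no rules, and we allow non-monotone plans.

**Decidable Cases of Determinacy.** Nash, Segoufin and Vianu [11] show that determinacy is decidable for unary views, and that a determined query may have no monotone rewriting. Afrati [1] characterizes determinacy for chain queries and chain views without inverses, and Pasailă [12] extends decidability to more general queries. Our introductory example is a variant of the examples in [1, 11].

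**Undecidable Cases of Determinacy.** The closest results are those of Gogacz and Marcinkowski, who prove that conjunctive query determinacy is undecidable on unrestricted [7] and on finite databases [8]; see also [10]. The views of [7] are built from branching patterns called spiders, over a schema that grows with the input and has constants and a ternary relation. For path-shaped views, undecidability is known for regular path queries [5] and for finite unions of chains [6]. Both results use disjunction. To our knowledge, no undecidability result was known under set semantics for views that are single paths, in the absence of constraints.

**Borrowed Techniques.** From [7] we take the picture of two instances as a green and a red one, and the idea of storing a symbol as the one edge of a gadget that has the other color. Encoding an order by paths with zigzags is standard in the theory of graph homomorphisms [9]. The new ingredient is a way to rewrite a tape through views that expose only two vertices of a path.

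## 3 Preliminaries

**Global Schema.** All relations are binary. An *instance* is a set of facts, and may be infinite unless we say otherwise. We write $r^-(y,x)$ for $r(x,y)$. We also call facts *edges*, and constants *vertices*.

**Words.** A *word* is a nonempty sequence of relation names and inverses. On an instance $I$, a word $w$ defines by composition a binary relation $w^I$. We put $w^I(x)=\{y : (x,y)\in w^I\}$. The word $w^-$ is $w$ reversed, with each letter inverted. A *$w$-path* is a walk with label $w$, and may repeat vertices. To add a *fresh $w$-path* from $x$ to $y$ is to add a $w$-path whose inner vertices are new and distinct.

**Queries.** We fix a constant $a$. The *chain query* of a word $w$ is $q(x)\leftarrow w(a,x)$, with result $q(I)=w^I(a)$. It is *atomic* if $w$ has one letter.

**Functions.** A *path function* [15] has a body $s_1(x_0,x_1),\dots,s_n(x_{n-1},x_n)$, where $s_1\cdots s_n$ is a word. The variable $x_0$ is the input, some other variables are outputs, and the rest are existential. A path function with one output has one of the forms
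$$f_w(\underline x,y)\leftarrow w(x,y)\qquad\text{or}\qquad f_{w,t}(\underline x,y)\leftarrow w(x,y),\ t(y,z).$$
We call $f_w$ a *chain function*. Sets of functions are always finite.

**Execution Plans.** A *conjunctive plan* is a sequence of calls. Each input is $a$ or an output of an earlier call, outputs may be filtered by a constant, and one variable is returned. The plan computes the conjunction of the bodies of its calls.

## 4 Problem Statement and Main Results

### 4.1 Answerable queries

A client starts from $a$, and can submit any value that an earlier call has returned.

**Definition 4.1 (Answerability).** Let $\mathcal F$ be a set of functions. Two instances $I,J$ are *indistinguishable* if there is a set $X\ni a$ such that every call on an input in $X$ has the same result on $I$ and on $J$, and returns only values in $X$. A query $q$ is *answerable* if $q(I)=q(J)$ for all indistinguishable $I,J$. It is *determined* if $q(I)=q(J)$ whenever all calls, on all inputs, have the same results on $I$ and $J$. We say *finitely answerable* and *finitely determined* when only finite instances are considered.

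A query is finitely answerable exactly when some client program computes it on all finite instances. Indeed, a client behaves identically on indistinguishable instances. Conversely, it can make all calls available to it, search for a finite instance consistent with their results, and evaluate the query there.

### 4.2 Result statements

Let $q^*$ be the chain query of $r_1r_2\cdots r_7$. Our main result is the following.

**Theorem 4.2.** *Given a set $\mathcal F$ of chain functions over $r_1,\dots,r_7$ and their inverses, it is undecidable whether $q^*$ is answerable, and whether it is finitely answerable. More precisely, no decidable set contains all $\mathcal F$ for which $q^*$ is answerable and no $\mathcal F$ for which $q^*$ is not finitely answerable.*

The second theorem does not involve binding patterns.

**Theorem 4.3.** *Given a set $\mathcal F$ of path functions with one output over $r_1,\dots,r_7$ and their inverses, it is undecidable whether $q^*$ is determined, and whether it is finitely determined. More precisely, no decidable set contains all $\mathcal F$ for which $q^*$ is determined and no $\mathcal F$ for which $q^*$ is not finitely determined.*

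It follows that the finite and unrestricted notions differ in both settings. The unrestricted ones are first-order entailments, so they are recursively enumerable. The finite ones have recursively enumerable complements. If they coincided, they would be decidable.

The next proposition shows that Theorem 4.2 needs both binding patterns and inverses. It also relates answerability to the problem of [15]. Its first item extends the criterion of Afrati [1] to inverses.

**Proposition 4.4.** *Let $q$ be the chain query of $w=s_1\cdots s_n$, and let $\mathcal F$ be a set of path functions.*

1. *Suppose that $\mathcal F$ consists of chain functions. Join $i<j$ in $\{0,\dots,n\}$ by an undirected edge if $s_{i+1}\cdots s_j$ or its inverse is the word of a function. Then $q$ is determined iff it is finitely determined iff $0$ and $n$ are connected.*
2. *Suppose that $\mathcal F$ consists of chain functions without inverses. Then $q$ is answerable iff it is finitely answerable iff $w$ is a concatenation of words of functions.*
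3. *Suppose that $q$ is atomic. On the unrestricted instances that satisfy a given set of unary inclusion dependencies, $q$ is answerable iff it has an equivalent conjunctive plan.*

For chain queries, we obtain the following picture, on finite and on unrestricted instances.

| Functions | With binding patterns | Without binding patterns |
|---|---|---|
| Chain, no inverses | PTIME | PTIME |
| Chain | undecidable | PTIME |
| Path, one output | undecidable | undecidable |

## 5 Reduction

We reduce from a simple kind of rewriting system. We first extend the schema in a way that seven relations can simulate. We then introduce locks, which let us prove both theorems at once. Finally, we define the functions.

### 5.1 Defining tape systems

**Definition 5.1 (Tape system).** A *tape system* has a finite alphabet $\Gamma$ with two special letters $\#$ and $\checkmark$, and a set of *rules* $(\gamma_1,\gamma_2,\gamma_3)\in\Gamma^3$ with $\gamma_2\ne\#$. A *tape* is a map $\mathbb Z\to\Gamma$. If cells $i-1$ and $i+1$ hold $\gamma_1$ and $\gamma_3$, the rule may overwrite cell $i$ with $\gamma_2$, whatever that cell held.

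The system *accepts* if, from the tape that holds only $\#$, it can reach a tape where $\#$ is immediately followed by $\checkmark$.

A *refutation* is a finite directed graph with node labels in $\Gamma\setminus\{\checkmark\}$ such that:

- some node $\omega$ has label $\#$ and a loop;
- for each rule $(\gamma_1,\gamma_2,\gamma_3)$ and each walk $n\to m\to n'$ where $n,n'$ have labels $\gamma_1,\gamma_3$, there is a walk $n\to m'\to n'$ where $m'$ has label $\gamma_2$.

**Lemma 5.2.** *From a deterministic Turing machine, one can compute a tape system that accepts if the machine accepts the empty input, and that has a refutation if the machine halts and rejects it.*

### 5.2 Defining the extended schema

An *extended schema* consists of $r_1,r_2,r_3$, a symbol $R$, finitely many *basic symbols*, and finitely many *shortcuts*. Each shortcut $\lambda$ has a definition $\operatorname{def}(\lambda)$, which is a word of pairwise distinct basic symbols without inverses. An instance $I$ is *admissible* if:

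- **(A1)** $\operatorname{def}(\lambda)^I\subseteq\lambda^I$ for every shortcut $\lambda$;
- **(A2)** if $R(x,y)\in I$, then $\sigma(x,x)\in I$ for every basic symbol $\sigma$.

Paths that go back and forth enforce these two conditions without any constraint.

**Lemma 5.3.** *For every extended schema, one can compute a substitution $\operatorname{enc}$ of its symbols by words over $r_1,\dots,r_7$, with $\operatorname{enc}(r_1r_2r_3R)=r_1\cdots r_7$, that has the following properties. Say that $I$ represents $I'$ if $\operatorname{enc}(w)^I=w^{I'}$ for all words $w$, where $\operatorname{enc}(s^-)=\operatorname{enc}(s)^-$.*

1. *Every instance over $r_1,\dots,r_7$ represents an admissible instance.*
2. *Every finite admissible instance with exactly one $R$-fact is represented by a finite instance.*

### 5.3 Defining locks

A *specification* consists of finitely many *public words* and finitely many *locks*. A lock is a pair of words $(\kappa,g)$, called its *key* and its *gate*. The intention is that $g$ can be observed at the vertices where a $\kappa$-path ends. A specification yields two sets of functions:

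- $\mathcal F_1$ contains $f_w$ for each public word $w$, and $f_\kappa$ and $f_g$ for each lock.
- $\mathcal F_2$ contains $f_w$ for each public word $w$, and $f_{g^-,\kappa^-}$ for each lock.

Given instances $I,J$ and a set $X$, we call a word $w$ *shared at $x$* if $x\in X$ and $w^I(x)=w^J(x)\subseteq X$. The pair $(I,J)$ *respects* the specification if, for some $X\ni a$:

- **(S1)** every public word is shared at every element of $X$;
- **(S2)** for every lock $(\kappa,g)$, if $t\in X$, $y\in\kappa^J(t)$ and $g^J(y)\neq\emptyset$, then $g$ is shared at $y$.

**Lemma 5.4.** *If $I$ and $J$ are indistinguishable for $\mathcal F_1$, or agree on all calls to $\mathcal F_2$, then $(I,J)$ respects the specification.*

### 5.4 Defining the functions

Fix a tape system. Number its rules $1,\dots,k-1$, and write rule $c$ as $(\operatorname{left}(c),\operatorname{new}(c),\operatorname{right}(c))$. Put $\operatorname{new}(k)=\#$. From now on, $c$ ranges over $1,\dots,k-1$, and $e$ ranges over $1,\dots,k$. Let
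$$L=4k+2,\qquad d_e=k+2e.$$

The basic symbols are $\sigma_1,\dots,\sigma_L$ and one more symbol $D_k$. Indices of $\sigma$ are read modulo $L$. For integers $i<j$, we write $[i,j]=\sigma_i\sigma_{i+1}\cdots\sigma_{j-1}$. We define the words
$$A_c=[c-k,\ d_c],\qquad B_c=[d_c+1,\ L+c],\qquad U_c=A_c\,\sigma_{d_c}\,B_c .$$

The shortcuts are listed below, and we call the first four kinds *links*. Each definition has fewer than $L$ letters, so its letters are distinct.

| Shortcut | Definition |
|---|---|
| $\alpha_e$ | $[-k,\ d_e]$ |
| $\beta_e$ | $[d_e+1,\ L+k+1]$ |
| $\mu_{e,c}$ | $[d_e+1,\ L+c-k]$ |
| $\nu_{c,e}$ | $[c,\ d_e]$ |
| $D_c$ | $\sigma_{d_c}$ |
| $\hat A_c$ | $A_c$ |
| $\hat B_c$ | $B_c$ |

**Definition 5.5 (Specification of a tape system).** The *tape part* of the specification has the public words
$$U_c,\quad \alpha_e^-,\quad \beta_e,\quad \mu_{e,c},\quad \nu_{c,e}^-,\quad D_k,$$
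and the locks
$$\big(\alpha_eD_e\,\mu_{e,c}\hat A_c,\ \ A_c^-\big)\quad\text{whenever }\operatorname{new}(e)=\operatorname{left}(c),\tag{1}$$
$$\big((\hat B_c\,\nu_{c,e}D_e\,\beta_e)^-,\ \ B_c\big)\quad\text{whenever }\operatorname{new}(e)=\operatorname{right}(c).\tag{2}$$
Put $K_c=\alpha_cD_c\beta_c$. The *query part* has the public words $r_1r_2r_3$ and $r_2r_3R$, and the locks
$$\big(r_1r_2r_3,\ \ r_3^-\big),\tag{3}$$
$$\big((r_2r_3K_c)^-,\ \ r_2\big)\quad\text{whenever }\operatorname{new}(c)=\checkmark.\tag{4}$$

Intuitively, an answer in $I$ gives a vertex with all loops, by (A2). These loops unfold into a blank tape, in which each cell has $L$ edges. A cell that was last written by rule $c$ is a path of $I$, except that its edge $\sigma_{d_c}$ is taken from $J$.

To apply rule $c$, the word $U_c$ moves the cell into $J$. The gates $A_c$ and $B_c$ then move everything but one edge back into $I$. Their keys read the two neighboring cells. When $\checkmark$ appears next to $\#$, lock (4) opens, and the query can be answered much as in the introduction.

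**Proposition 5.6.** *Suppose that the tape system accepts. If $I,J$ are admissible and $(I,J)$ respects the specification, then $(r_1r_2r_3R)^I(a)\subseteq(r_1r_2r_3R)^J(a)$.*

**Proposition 5.7.** *Suppose that the tape system has a refutation. Then there are finite admissible instances $I,J_1,J_2$, each with exactly one $R$-fact, such that:*

- *$I$ and $J_1$ are indistinguishable for $\mathcal F_1$;*
- *$I$ and $J_2$ agree on all calls to $\mathcal F_2$;*
- *the chain query of $r_1r_2r_3R$ has an answer on $I$, and none on $J_1$ or $J_2$.*

*Proof of Theorems 4.2 and 4.3.* Given a machine, compute its tape system and the specification. Apply $\operatorname{enc}$ to the words in $\mathcal F_1$ for Theorem 4.2, and to those in $\mathcal F_2$ for Theorem 4.3. The resulting functions have the required form.

Suppose that the machine accepts the empty input. We apply Lemma 5.3(1), Lemma 5.4 and Proposition 5.6 to both orders of a pair of instances. They show that $q^*$ is answerable, respectively determined.

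Suppose that the machine halts and rejects. Then Proposition 5.7 and Lemma 5.3(2) give a finite counterexample.

No decidable set contains all machines of the first kind and none of the second [14]. Both theorems follow. ∎

## 6 Conclusion

We have shown that one cannot decide whether a set of path functions suffices to answer a fixed path query, and that determinacy is undecidable for binary path views. These results concern arbitrary plans, and do not show that the existence of a conjunctive plan is undecidable. Our functions are also long, and change direction many times. We leave open the status of chain queries with two to six atoms, and that of functions with a bounded number of changes of direction.

## A Proofs on Tape Systems, Encodings and Locks (Sections 5.1–5.3)

### A.1 Proof of Lemma 5.2

**A recurrence.** We may assume that the machine erases its tape before it rejects. View it as a cellular automaton with state set $S_0$, blank state $\square$ and local rule $\delta_0:S_0^3\to S_0$, where $\delta_0(\square,\square,\square)=\square$. Initially, one cell holds a state $s_0$ and all others are blank. We let the rejecting head turn into $\square$.

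Let $S=S_0\cup S_0^2$, where $(\square,\square)$ is identified with $\square$. For $s,t,u\in S_0$, put
$$\delta(s,t)=(s,t),\qquad \delta\big((s,t),(t,u)\big)=\delta_0(s,t,u),$$
and let $\delta:S^2\to S$ be $\square$ elsewhere. Define $V:\mathbb N^2\to S$ by $V(0,0)=s_0$ and, at all other points,
$$V(i,j)=\delta\big(V(i-1,j),V(i,j-1)\big),$$
where $V$ is $\square$ at negative arguments.

The diagonal $i+j=2t$ holds cells $-t,\dots,t$ of the automaton at time $t$. So if the machine accepts, $V$ takes a value in $S_0$ that carries the accepting head. Call such values *accepting*. If the machine rejects, $V$ takes no accepting value and is blank at all but finitely many points.

**The system.** For even $N\geq2$, let $C_N=\{0,\dots,N\}$, with the successor $i^+=i+1$ for $i<N$ and $N^+=N-1$. Let $\bar 0=0$, let $\bar i=1$ for odd $i$, and let $\bar i=2$ for even $i>0$. This maps both $\mathbb N$ and $C_N$ to $C_2$, and commutes with successors.

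The alphabet is $\Gamma=\{\#,\checkmark\}\cup(S\times C_2\times C_2)$. For all $s,t\in S$ and $p,h\in C_2$, we have the rules
$$\big(\#,\ (s_0,0,0),\ \#\big),$$
$$\big(\#,\ (\delta(\square,t),0,h^+),\ (t,0,h)\big),$$
$$\big((s,p,0),\ (\delta(s,\square),p^+,0),\ \#\big),$$
$$\big((s,p,h^+),\ (\delta(s,t),p^+,h^+),\ (t,p^+,h)\big).$$
We also have $(\gamma,\checkmark,\gamma')$ for every $\gamma$, whenever $\gamma'$ is $\checkmark$ or has an accepting first component.

**Acceptance.** For $t=0,1,\dots$ in turn, and for all $i+j=t$, write $(V(i,j),\bar i,\bar j)$ in cell $i-j$. The first four kinds of rules allow this, since cells $\pm(t+1)$ still hold $\#$. Once an accepting value appears, write $\checkmark$ to its left. Continue leftwards until the left neighbor of the last $\checkmark$ is $\#$.

**Rejection.** Choose an even $N\ge 2$ such that $V(i,j)=\square$ whenever $i\geq N-1$ or $j\geq N-1$. The nodes of the refutation are $\omega$, with label $\#$, and the pairs $(i,j)\in C_N^2$, with labels $(V(i,j),\bar i,\bar j)$. The edges are
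$$\omega\to\omega,\qquad \omega\to(0,j),\qquad (i,0)\to\omega,\qquad (i,j)\to(i^+,j),\qquad (i,j^+)\to(i,j).$$
Replacing an argument $N+1$ by $N-1$ does not change $V$. Hence the recurrence remains true with the successor of $C_N$.

For the first three kinds of rules, the ends of the walk are $(\omega,\omega)$, $(\omega,(0,j))$ and $((i,0),\omega)$. The required middle nodes are $(0,0)$, $(0,j^+)$ and $(i^+,0)$.

For the fourth kind, consider a walk $n\to m\to n'$ whose ends have the labels in the rule. The first coordinate of $n'$ is not $0$, so $m\ne\omega$. The nodes $n$ and $n'$ differ in both coordinates, because $p\neq p^+$ and $h\neq h^+$. The walk thus changes each coordinate once, so $n=(i,j^+)$ and $n'=(i^+,j)$ for some $i,j$. The required middle node is $(i^+,j^+)$.

The rules that write $\checkmark$ never apply. ∎

### A.2 Proof of Lemma 5.3

For $(i,j)\in\mathbb N^2$, let
$$h(i,j)=r_4\,(r_5r_5^-)^i\,r_5\,(r_6r_6^-)^j\,r_6\,r_7 .$$
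Order $\mathbb N^2$ componentwise. If $P\le P'$, then $h(P)^I\subseteq h(P')^I$ on every instance, because a walk can go back and forth on an edge.

Number the basic symbols from $1$, and separately number the shortcuts from $1$. Let $N$ exceed all these numbers. Define
$$P_\sigma=(\sigma,\,2N-\sigma),\qquad Q_0=(N,0),\qquad Q_\lambda=(N+\lambda,\,N-\lambda).$$
The only strict comparabilities among these points are $Q_0<Q_\lambda$. For $\tau$ equal to $0$ or a shortcut, define the *block*
$$\langle\sigma,\tau\rangle=h(P_\sigma)\,h(Q_\tau)^-.$$
Let $\operatorname{enc}$ fix $r_1,r_2,r_3$, and put $\operatorname{enc}(R)=h(0,0)$ and $\operatorname{enc}(\sigma)=\langle\sigma,0\rangle$. If $\operatorname{def}(\lambda)=s_1\cdots s_m$, put
$$\operatorname{enc}(\lambda)=\langle s_1,\lambda\rangle\cdots\langle s_m,\lambda\rangle.$$

**Part 1.** Interpret each symbol $s$ as $\operatorname{enc}(s)^I$. Then (A1) follows from $Q_0\le Q_\lambda$, and (A2) follows from $(0,0)\le P_\sigma$ and $(0,0)\le Q_0$.

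**Part 2.** Given $I'$, obtain $I$ by replacing each fact $s(x,y)$ with a fresh $\operatorname{enc}(s)$-path. It suffices to prove $\operatorname{enc}(s)^I\subseteq s^{I'}$ for each symbol $s$. This is clear for $r_1,r_2,r_3$.

The other edges of $I$ are partitioned into copies of words $h(P)$, whose interiors are disjoint. Call such a copy a *ramp* with *code* $P$, running from its *foot* to its *top*.

An $h(i',j')$-path starts with the $r_4$-edge of a ramp, say of code $(i,j)$. It cannot leave the interior of this ramp by an $r_5$- or $r_6$-edge. It must cross all $2i+1$ edges $r_5$ to reach an $r_6$-edge, and then all $2j+1$ edges $r_6$ to reach the $r_7$-edge. Hence $h(P')^I$ consists exactly of the foot–top pairs of the ramps with code at most $P'$. This settles $R$.

A $\langle\sigma,\tau\rangle$-path goes up a ramp of code at most $P_\sigma$, and down a ramp with the same top and code at most $Q_\tau$. There are two possibilities.

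- It goes up and down the ramp of the unique fact $R(x,y)$. Then it leads from $x$ to $x$, and $\sigma(x,x)\in I'$ by (A2).
- It crosses one inserted block $\langle\sigma,0\rangle$ or $\langle\sigma,\tau\rangle$ from start to end.

Taking $\tau=0$ settles the basic symbols.

Finally, consider an $\operatorname{enc}(\lambda)$-path. If it crosses no inserted block $\langle\sigma,\lambda\rangle$, it gives a $\operatorname{def}(\lambda)$-path in $I'$, and (A1) applies. Otherwise, its $i$-th block crosses a block of the path inserted for some $\lambda$-fact. That block is also the $i$-th one, because the letters of $\operatorname{def}(\lambda)$ are distinct. The inner vertices of the inserted path are fresh, so all earlier and later blocks are forced. The two paths therefore have the same ends. ∎

### A.3 Proof of Lemma 5.4

For $\mathcal F_1$, take the set $X$ of Definition 4.1. All public words, keys and gates are shared at all its elements, which gives (S1) and (S2).

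For $\mathcal F_2$, let $X$ contain all constants. Then (S1) is immediate. Under the hypotheses of (S2), $y$ is an output of $f_{g^-,\kappa^-}$ on $J$, and hence also on $I$. So a $\kappa$-path ends at $y$ in both instances. In each instance, the inputs that produce the output $y$ are then exactly the elements of $g(y)$. Thus $g^I(y)=g^J(y)$. ∎

## B Proof for Accepting Systems (Proposition 5.6)

Let $X$ witness that $(I,J)$ respects the specification. Suppose that $I$ has an $r_1r_2r_3$-path from $a$ to a vertex $\omega$, and the fact $R(\omega,b)$. By (S1), we have $\omega\in X$.

### B.1 Rows

For a sequence of vertices $(v_j)_{j\in\mathbb Z}$, write $v_{i,j}=v_{iL+j}$ for all integers $i,j$. The *core* of cell $i$ consists of the positions $iL+j$ with $k+1\le j\le 3k+2$.

**Definition B.1 (Row).** A *row* is such a sequence, together with indices $e_i\in\{1,\dots,k\}$ for $i\in\mathbb Z$, satisfying the following conditions.

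- **(R1)** $I$ contains $\sigma_j(v_j,v_{j+1})$ for every $j$, except possibly for $j=iL+d_{e_i}$ with $e_i<k$.
- **(R2)** If $e_i=k$, then all positions in the core of cell $i$ hold $\omega$.
- **(R3)** If $e_i=c<k$, then $J$ contains $\sigma_{d_c}(v_{i,d_c},v_{i,d_c+1})$. Moreover, $A_c^-$ is shared at $v_{i,d_c}$, and $B_c$ is shared at $v_{i,d_c+1}$.

The row *spells* the tape $i\mapsto\operatorname{new}(e_i)$.

By (A2), the constant sequence $\omega$ with all $e_i=k$ is a row. It spells the initial tape.

**Lemma B.2.** *Suppose that (R1) holds, and that cell $i$ satisfies (R2) and (R3). Put $e=e_i$, $y=v_{i,d_e}$ and $y'=v_{i,d_e+1}$. For every $c$, the following facts are in $J$, and their vertices are in $X$:*
$$D_e(y,y'),\quad \alpha_e(v_{i,-k},\,y),\quad \beta_e(y',\,v_{i,L+k+1}),\quad \mu_{e,c}(y',\,v_{i+1,c-k}),\quad \nu_{c,e}(v_{i-1,L+c},\,y).$$

*Proof.* If $e<k$, then (R3) and (A1) give $y,y'\in X$ and the first fact. If $e=k$, then $y=y'=\omega$. The fact $D_k(\omega,\omega)$ is in $I$ by (A2), and hence in $J$ by (S1).

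The stretches of the sequence that correspond to the four links avoid all exceptions in (R1). So the four links hold in $I$ by (A1). We apply (S1) to $\alpha_e^-$ and $\nu_{c,e}^-$ at $y$, and to $\beta_e$ and $\mu_{e,c}$ at $y'$. ∎

### B.2 Applying a rule

**Lemma B.3.** *Every reachable tape is spelled by a row.*

*Proof.* Take a row, and suppose that rule $c$ applies at cell $i$. We make two replacements. Neither changes the core of another cell, so (R2) and (R3) are preserved for all other cells.

*Erasing the cell.* Suppose that $e_i=c'<k$, and let $x=v_{i,c'-k}$ and $x'=v_{i,L+c'}$. By (R1) and (R3), we have $x\in X$, and $J$ has a path from $x$ to $x'$ with label $A_{c'}\sigma_{d_{c'}}B_{c'}=U_{c'}$. By (S1), so does $I$. We substitute this path of $I$ for the stretch between the two positions. If $e_i=k$, we do nothing. In both cases, (R1) now holds with no exception in cell $i$.

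*Writing the cell.* In the new sequence, let $x=v_{i,c-k}$ and $x'=v_{i,L+c}$. The stretch between them is a $U_c$-path of $I$. Lemma B.2 for cell $i-1$ gives $x\in X$. By (S1), $J$ has a path
$$x\xrightarrow{A_c}y\xrightarrow{\sigma_{d_c}}y'\xrightarrow{B_c}x'.$$
By (A1), $J$ contains $\hat A_c(x,y)$ and $\hat B_c(y',x')$.

Let $e=e_{i-1}$, so that $\operatorname{new}(e)=\operatorname{left}(c)$. By Lemma B.2, the key $\alpha_eD_e\mu_{e,c}\hat A_c$ leads in $J$ from $v_{i-1,-k}\in X$ to $y$. By (S2), $A_c^-$ is shared at $y$. Likewise, Lemma B.2 for cell $i+1$ shows that a key of type (2) leads in $J$ from $v_{i+1,L+k+1}\in X$ to $y'$. So $B_c$ is shared at $y'$.

Hence $I$ has an $A_c$-path from $x$ to $y$, and a $B_c$-path from $y'$ to $x'$. We substitute these two paths, joined by the edge of $J$ from $y$ to $y'$, and set $e_i=c$. The result is a row that spells the new tape. ∎

### B.3 Transferring the answer

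Since the system accepts, some row has $e_{i-1}=k$ and $e_i=c$ with $\operatorname{new}(c)=\checkmark$. By (R2), we have $v_{i,-k}=v_{i-1,3k+2}=\omega$. Lemma B.2 then gives a $K_c$-path in $J$ from $\omega$ to some $t\in X$.

Since $r_1r_2r_3$ is public, $J$ contains facts $r_1(a,z)$, $r_2(z,u)$ and $r_3(u,\omega)$. By lock (3), $r_3^-$ is shared at $\omega$, so $r_3(u,\omega)\in I$. The key of lock (4) leads in $J$ from $t$ to $z$. So $z\in X$ and $r_2(z,u)\in I$.

Now $I$ has an $r_2r_3R$-path from $z$ to $b$. This word is public, so $J$ has one too. Together with $r_1(a,z)$, it shows that $b\in(r_1r_2r_3R)^J(a)$. ∎

## C Proof for Refuted Systems (Proposition 5.7)

We first treat the tape part of the specification, and then add the query part.

### C.1 The tape part

**Lemma C.1.** *Suppose that the system has a refutation. There are finite instances $G,H$ over the basic symbols and shortcuts, both satisfying (A1), a set $X_0$ of their vertices, and a vertex $\omega\in X_0$, with the following properties for the tape part.*

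- **(T1)** *$G$ contains $\sigma(\omega,\omega)$ for every basic symbol $\sigma$.*
- **(T2)** *Every public word $w$ has $w^G=w^H$, and $w^G(x)\subseteq X_0$ for all $x\in X_0$.*
- **(T3)** *Every gate $g$ has $g^G(x)=g^H(x)\subseteq X_0$ for all $x\in X_0$.*
- **(T4)** *Every key $\kappa$ has $\kappa^G=\kappa^H$, and all $\kappa$-paths end in $X_0$.*
- **(T5)** *$K_c^H=\emptyset$ whenever $\operatorname{new}(c)=\checkmark$.*

*Proof.* Let $M$ be the refutation. For each node $n$ of $M$, add two unlabeled nodes $n^{\rm in}$ and $n^{\rm out}$, with edges $n^{\rm in}\to n\to n^{\rm out}$. Call the result $M^+$. The middle node of any walk of length two in $M^+$ belongs to $M$.

Until the last step, every vertex has a *sort* modulo $L$. A $\sigma_j$-edge leads from sort $j$ to sort $j+1$, and a $D_k$-edge from sort $d_k$ to sort $d_k+1$. A shortcut joins the same sorts as its definition. We call the sorts $k+2,\dots,3k+1$ *central*. They are exactly the sorts $d_e$ and $d_e+1$. Put $p_c=L+c-k$. The sorts $c,\ d_c,\ d_c+1,\ p_c$ are all distinct as $c$ varies.

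We call the $\sigma_j$-edges of $G$ *green*, and those of $H$ *red*. Green and red paths follow such edges forwards.

**Step 1: The green and red edges.** The *background* vertices are the pairs $(n,j)$ with $n\in M^+$ and $1\le j\le L$, where $(n,j)$ has sort $j$. We add green edges $\sigma_j((n,j),(n,j+1))$ for $j<L$, and $\sigma_L((n,L),(n',1))$ for each edge $n\to n'$. Then we do the following for each rule $c$.

- **(a)** Whenever a green $A_c$-path or $B_c$-path joins two background vertices, add a fresh red path with the same label and ends.
- **(b)** For each node $n$ with label $\operatorname{new}(c)$, add the red edge $\sigma_{d_c}((n,d_c),(n,d_c+1))$. Call it a *mark*.
- **(c)** For each walk $n\to m\to n'$ in $M^+$, unless $n$ has label $\operatorname{left}(c)$ and $n'$ has label $\operatorname{right}(c)$, add a fresh red path
$$(n,p_c)\xrightarrow{A_c}y\xrightarrow{\sigma_{d_c}}y'\xrightarrow{B_c}(n',c).$$
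If $n$ has label $\operatorname{left}(c)$, add a green edge from $(n^{\rm out},d_c-1)$ to $y$, and call $y$ *exposed*. If $n'$ has label $\operatorname{right}(c)$, add a green edge from $y'$ to $(n'^{\,\rm in},d_c+2)$, and call $y'$ *exposed*.

Each path in (c) has at most one exposed vertex. An exposed vertex has a central sort and meets only one green edge. So the inner vertices of any green path are background vertices.

Let $X_0$ contain all vertices built so far, except those that have a central sort and meet no green edge.

**Step 2: The shape of red paths.** Consider the red edges at a background vertex. At sort $p_c$, they only leave, and at sort $c$, they only enter. At sort $d_c$, only $A_c$-paths from (a) enter, and only a mark can leave. At sort $d_c+1$, only a mark can enter, and only $B_c$-paths from (a) leave. Background vertices of other sorts meet no red edge.

Every node of $M$ has a predecessor and a successor in $M^+$. So each maximal red path is a path from (a), a path from (c), or a $U_c$-path made of a mark and two paths from (a).

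No $U_c$ has the factor $[-k,k+1]$. This gives the first of two facts that we use below.

> **(F1)** No red path has the label $\operatorname{def}(\alpha_e)$, $\operatorname{def}(\beta_e)$, $\operatorname{def}(\mu_{e,c})A_c$ or $B_c\operatorname{def}(\nu_{c,e})$.

Indeed, each of these words has that factor. Next, $A_c$ and $B_c$ have length at least two, and a path from (c) has at most one exposed vertex. So no edge of a fresh red path has both ends on green edges.

> **(F2)** A red edge whose two ends both meet green edges is a mark.

**Step 3: The words $U_c$ and the gates.** The green $U_c$-paths join exactly the pairs $(n,p_c)$, $(n',c)$ for which there is a walk $n\to m\to n'$. All words $U_c$ have the same length, so a red $U_c$-path is maximal. By Step 2, it joins such a pair.

Conversely, each such pair is joined in red. Either (c) applies, or $n$ and $n'$ have the labels $\operatorname{left}(c)$ and $\operatorname{right}(c)$. In the latter case, the refutation supplies a node with label $\operatorname{new}(c)$ between them, and (a) and (b) supply the path. Hence $U_c^G=U_c^H$.

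Now let $y\in X_0$ have sort $d_c$. If $y$ is a background vertex, its green and red $A_c$-predecessors coincide by (a). If $y$ is exposed, it has the single $A_c$-predecessor $(n,p_c)$ in both colors, because $n$ is the only predecessor of $n^{\rm out}$. The same argument, with $n'^{\,\rm in}$, applies to $B_c$ at sort $d_c+1$. Gates end at non-central sorts, so (T3) holds.

**Step 4: The other symbols.** Interpret each link $\lambda$, in both instances, as $\operatorname{def}(\lambda)^G\cup\operatorname{def}(\lambda)^H$. Interpret $D_c$, $\hat A_c$ and $\hat B_c$ in each instance by their definitions in that instance. For each node $n$ with label $\#$, add $D_k((n,d_k),(n,d_k+1))$ to both instances.

Then (A1) holds. So does (T2), because each public word ends at a non-central sort or at a background vertex.

**Step 5: Where keys end.** In $G$, a path of a key ends at a vertex that meets a green edge, hence in $X_0$. In $H$, consider a path of a key of type (1):
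$$t\xrightarrow{\alpha_e}v\xrightarrow{D_e}v'\xrightarrow{\mu_{e,c}}x\xrightarrow{\hat A_c}y.$$
Its last fact comes from a red $A_c$-path. By (F1), both links come from green paths. So $v$ and $v'$ meet green edges.

By (F2) if $e<k$, and by construction if $e=k$, we have $v'=(n,d_e+1)$ for a node $n$ with label $\operatorname{new}(e)=\operatorname{left}(c)$. Following the green path from $v'$ gives $x=(n,p_c)$. The red $A_c$-path from $x$ is either a path from (a), or the beginning of a path from (c) for rule $c$. In the first case, $y$ is a background vertex. In the second case, $y$ is exposed. So $y\in X_0$.

For a key of type (2), consider a path
$$y'\xrightarrow{\hat B_c}x'\xrightarrow{\nu_{c,e}}v\xrightarrow{D_e}v'\xrightarrow{\beta_e}t$$
in $H$. Again both links come from green paths. We get $x'=(n',c)$ for a node $n'$ with label $\operatorname{right}(c)$. So $y'$ is a background vertex or is exposed.

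Finally, in a $K_c$-path of $H$, both links come from green paths, so the middle fact comes from a mark. This mark lies at a node with label $\operatorname{new}(c)$. No node has label $\checkmark$, which gives (T5).

**Step 6: Making the keys agree.** For each key $\kappa$ and each pair in $\kappa^G\cup\kappa^H$, add one fresh $\kappa$-path between that pair to both instances. We leave $X_0$ unchanged. Read forwards, these paths have labels of the forms $\alpha D\mu\hat A$ and $\hat B\nu D\beta$, and each of their inner vertices has one incoming and one outgoing fact.

Suppose that a path with a label of one of these forms uses a new fact. Then it uses a new fact other than a $D$-fact, because both ends of a new $D$-fact are fresh. The letter of that fact determines both the form and the position in it. So the path is the whole added path. Hence (T4) now holds.

A $K_c$-path cannot use a new fact, since a new $\alpha D$ is followed only by $\mu$, and a new $D\beta$ is preceded only by $\nu$. So (T5) is preserved.

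We added no $\sigma_j$-edges, so (A1) and (T3) are preserved. The links and $D_k$ still agree in $G$ and $H$. In the direction in which they are public, their new facts all start at fresh vertices. So (T2) is preserved.

**Step 7: Merging.** Identify the vertices $(\omega,1),\dots,(\omega,L)$, which all lie in $X_0$, and call the resulting vertex $\omega$. The node $\omega$ has a loop and label $\#$, so (T1) holds.

The identification is injective on each sort. In each word mentioned in (A1) and (T2)–(T5), consecutive letters meet at the same sort. Every path with such a label therefore lifts to a path before the identification. So the relation of each such word is the image of its earlier relation, and all properties are preserved. ∎

### C.2 The query part

Let $G',H'$ be copies of $G,H$ under a common renaming to new vertices, which sends $\omega$ to $\omega'$. Let $a,b,m,z,u,u'$ be distinct vertices outside all four instances. Define
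$$I=G\cup H'\cup\{r_1(a,m),\ r_2(m,u),\ r_2(m,u'),\ r_3(u,\omega),\ R(\omega,b)\},$$
$$J_2=H\cup G'\cup\{r_1(a,z),\ r_2(z,u),\ r_2(m,u),\ r_2(m,u'),\ r_3(u,\omega),\ r_3(u',\omega'),\ R(\omega',b)\}.$$
We obtain $J_1$ from $J_2$ as follows. For each $c$ with $\operatorname{new}(c)=\checkmark$ and each $t\in K_c^G(\omega)$, we add a fresh $K_c$-path from $\omega'$ to $t$.

All three instances are finite and admissible, and each has one $R$-fact. The query returns $b$ on $I$. It returns nothing on $J_1$ and $J_2$, where the only $r_1r_2r_3$-path ends at $\omega$, which has no $R$-edge.

**The functions $\mathcal F_2$ on $I$ and $J_2$.** The functions of the tape part agree on $G$ and $H$. For public words, this is (T2). For a lock, the ends of its key are the same in both instances and lie in $X_0$ by (T4), and its gate agrees there by (T3). So these functions also agree on the disjoint unions $G\cup H'$ and $H\cup G'$.

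The remaining functions have the following input–output pairs on both instances.

| Function | Pairs |
|---|---|
| public word $r_1r_2r_3$ | $(a,\omega)$ |
| public word $r_2r_3R$ | $(m,b)$ |
| lock (3) | $(u,\omega)$ |
| each lock (4) | $(u,m),\ (u',m)$ |

For lock (3), no $r_1r_2r_3$-path ends at $\omega'$. For lock (4), the vertex $m$ has an $r_2r_3K_c$-path in both instances, using the loops at $\omega$ in $I$ and those at $\omega'$ in $J_2$. The vertex $z$ has none, by (T5).

**The functions $\mathcal F_1$ on $I$ and $J_1$.** Let $X=X_0\cup\{a,b,m,u,u'\}$. This set contains neither $z$ nor $\omega'$.

A word of the tape part that starts in $X_0$ can enter an added $K_c$-path only by a letter $\beta_c^-$. Only keys of type (2) contain such a letter. They continue with $D^-\nu^-$, whereas the added path continues with $D^-\alpha^-$. So the added paths contribute no results. By (T2)–(T4), all words of the tape part are shared at all elements of $X$.

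For inputs in $X$, the remaining functions have the following nonempty results on both instances.

| Word | Input | Result |
|---|---|---|
| $r_1r_2r_3$ | $a$ | $\{\omega\}$ |
| $r_3^-$ | $\omega$ | $\{u\}$ |
| $r_2$ | $m$ | $\{u,u'\}$ |
| $r_2r_3R$ | $m$ | $\{b\}$ |
| $(r_2r_3K_c)^-$ | $t\in K_c^G(\omega)\cap X$ | $\{m\}$ |

For the last line, (T5) shows that the only $K_c$-paths of $J_1$ that end in $X_0$ are the added ones, and these start at $\omega'$. All results lie in $X$, so $I$ and $J_1$ are indistinguishable. ∎

## D Proofs for the Remaining Cases (Proposition 4.4)

**Item 1.** Write $w_{i,j}=s_{i+1}\cdots s_j$, where $w_{i,i}$ denotes equality. Let $C$ be the component of $0$.

Suppose that $n\in C$, that $I$ and $J$ agree on all calls, and that $b\in q(I)$. We claim that each $i\in C$ has a vertex $v$ with $(a,v)\in w_{0,i}^J$ and $(v,b)\in w_{i,n}^I$. For $i=0$, take $v=a$. To follow an edge from $i$ to $j>i$, split the path in $I$ at position $j$ and use $w_{i,j}^I=w_{i,j}^J$. For $j<i$, split the path in $J$ instead. The claim for $i=n$ gives $b\in q(J)$. By symmetry, $q$ is determined.

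Suppose that $n\notin C$. Order $E=\{\bot,p,p',\top\}$ with $\bot$ least, $\top$ greatest, and $p,p'$ incomparable. Let $\pi_i$ be the identity of $E$ if $i\in C$, and the exchange of $p$ and $p'$ otherwise. On the vertices $\{0,\dots,n\}\times E$, put the fact $s_i((i-1,x),(i,y))$ in $I$ if $x\le y$, and in $J$ if $\pi_{i-1}x\le\pi_iy$. The maps $\pi_i$ form an isomorphism between $I$ and $J$.

A path of a function projects to a walk in $0,\dots,n$. Fix such a walk, from $i$ to $j$, and consider the relation that it induces on $E$.

- If the walk changes direction, the relation in $I$ is a composition of reflexive relations that includes ${\le}\circ{\ge}$ or ${\ge}\circ{\le}$. It is therefore $E^2$, and the same holds in $J$.
- If it does not, then $i$ and $j$ are joined by an edge, so $\pi_i=\pi_j$. The relation is then $\le$ in both instances, or $\ge$ in both.

Thus all calls agree. With $a=(0,p)$, the vertex $(n,p)$ is an answer on $I$ and not on $J$. So $q$ is not finitely determined.

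**Item 2.** A concatenation gives an equivalent plan. Otherwise, let $I$ be a fresh $w$-path from $a$ to a vertex $b\ne a$. Starting from $a$, a word without inverses can only advance along this path. So no sequence of calls returns $b$. Renaming $b$ gives an indistinguishable finite instance with a different answer.

**Item 3.** A query with an equivalent plan is answerable. For the converse, let $q(x)\leftarrow r(a,x)$ be answerable. Let $I_0$ be the chase of a fact $r(a,b)$, with $b\ne a$, by the dependencies. Let $X$ contain the values obtainable from $a$ by calls on $I_0$, including $a$. Call an atom of a function *visible* if neither of its variables is existential.

Suppose that some call with input in $X$ has a match that sends a visible atom to $r(a,b)$. Take a sequence of calls that produces this input, followed by this call. Set the variable that is sent to $a$ equal to $a$, and return the variable that is sent to $b$. The plan contains $r(a,x)$, so it returns only answers. It returns $b$ on $I_0$, so by universality of the chase it returns all answers on every instance that satisfies the dependencies.

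Suppose that there is no such match. Give every vertex $v$ of $I_0$ a twin $v'$. Let $I$ contain $s(v,u)$, $s(v',u)$, $s(v,u')$ and $s(v',u')$ for each fact $s(v,u)$ of $I_0$, and let $J=I\setminus\{r(a,b)\}$. Both satisfy the dependencies. Let $X'$ consist of $X$ and its twins.

A match in $I$ with input in $X'$ collapses to a match in $I_0$ with input in $X$. Hence its outputs lie in $X'$, and it sends no visible atom to $r(a,b)$. Moving all its existential variables to primed vertices gives a match in $J$ with the same input and outputs. So $I$ and $J$ are indistinguishable, although $b\in q(I)\setminus q(J)$. This contradicts answerability. ∎
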